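# A Short Hardness Proof for Human-Powered Categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of locating an object in a category hierarchy with the fewest expected multiple-choice questions. Wu, Li and Li showed that finding an optimal strategy is NP-complete, using a reduction from exact cover and a long series of exchange arguments. We give a short reduction from Independent Set that needs no exchange argument. It rests on one symmetric gadget whose best strategies cost 9 and whose other strategies cost at least 10. The same proof gives hardness for hierarchies of height three, for hierarchies of bounded degree, and for search trees on trees of diameter four. We also include compact proofs of the two accompanying approximation results.

## 1. Introduction

Crowd workers can place an object in a large hierarchy by answering a sequence of small questions. Each question names a category. The worker reports that the object belongs to one of its subcategories, to the category itself, or to "None of the above". Since questions cost money, one wants a strategy that asks few of them on average. Wu et al. (2016) call this the *Min-cost Decision Tree* (MDT) problem.

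For example, suppose that a naturalist sorts photographs under "Birds" and "Fish". Nearly all of them show owls, gulls, sharks or eels, in equal numbers. Each of these four categories needs a question of its own to determine the species. She can ask at "Birds" first and, after "None of the above", try "Sharks" and then "Eels". The four categories then need $2+2+2+3=9$ questions in total. Starting at "Fish" is equally good, and every other start needs at least 10. The two best plans differ only on the rare photographs: one leaves the rare fish for later, and the other leaves the rare birds.

Such a hierarchy offers a free binary choice, and both alternatives delay the rest of the search equally. This suggests a question: *is this one tie enough to make the problem hard?* We show that it is.

**Our Contributions:**

- (Section 3.1, Appendix A) Our main result is a simpler proof of Theorem 1 of Wu et al. (2016), the NP-completeness of MDT. Its only external ingredient is the NP-completeness of Independent Set.
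- (Sections 3.2 and 3.3, Appendices B and C) To complete the picture, we prove their Theorems 2–4 on the greedy strategy and the approximation scheme. These proofs condense known methods, and the hardness proof does not use them.

We do not revisit their online learning component or their experiments.

## 2. Framework

### 2.1. Workflow

The hierarchy is a rooted tree $\mathcal T$ with $N\ge2$ nodes, one of which is the hidden *target*. The nodes consistent with the answers so far form a connected *candidate set* $C$, initially all of $\mathcal T$.

**Definition 1 (Question).** A question may be asked at any internal node $u$ of $\mathcal T$ that lies in $C$. Let $\Phi_C(u)$ consist of $\{u\}$ and the components of $C-u$. The answer reveals which of these *parts* contains the target. The part containing the parent of $u$ is the answer "None of the above".

Any connected subset of $C$ that avoids $u$ stays within one part. We use this fact throughout.

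### 2.2. Adaptive Strategies and Decision Trees

**Definition 2 (Decision Tree).** A decision tree for $C$ is a single leaf if $|C|=1$. Otherwise it consists of a question at some $u$ and a decision tree for each part in $\Phi_C(u)$.

For a decision tree $\mathcal D$ for $\mathcal T$, let $\mathsf{dep}_{\mathcal D}(v)$ be the number of questions asked when the target is $v$. Every question removes a candidate, so $1\le \mathsf{dep}_{\mathcal D}(v)<N$.

**Problem 1 (MDT).** Given $\mathcal T$ and a distribution $\Pr$ on its nodes, minimize
$$\mathsf{cost}(\mathcal D)=\sum_{v\in\mathcal T}\Pr(v)\,\mathsf{dep}_{\mathcal D}(v).$$
The decision version asks whether the minimum is at most a given threshold.

All numbers are rationals written in binary. We may use nonnegative weights in place of probabilities, since normalizing scales all costs equally.

**Remark:** One could require the asked node $u$ to still have a child in $C$. This does not change the optimum. If $u$ has no such child, the question at its parent refines $\Phi_C(u)=\{\{u\},C-u\}$. We can ask it instead and skip later questions whose answers are known.

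## 3. Decision Tree Construction

### 3.1. NP-Hardness

We reduce from the following problem.

**Definition 3 (Independent Set).** Given a graph $G$ and an integer $s$, decide whether $\alpha(G)\ge s$. Here $\alpha(G)$ is the largest number of pairwise nonadjacent vertices of $G$.

This problem is NP-complete, even for graphs of maximum degree three (Garey et al., 1976, in the equivalent form of vertex cover). Appendix A proves the next theorem and its corollary.

**Theorem 1.** *MDT is NP-complete. It remains so for hierarchies of height three, and also for hierarchies with at most five children per node.*

In the related model of *search trees on trees*, any candidate may be asked, and the search ends only when the target itself has been asked.

**Corollary 1.** *Finding a search tree of minimum expected cost on a weighted tree is NP-hard. This holds for trees of diameter four, and also for trees of maximum degree six.*

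### 3.2. Greedy Strategy

Greedy always asks a question whose heaviest part is as light as possible. As in Wu et al. (2016), we exclude ties by assuming that distinct connected sets have distinct probabilities. Appendix B proves the following.

**Theorem 2.** *The cost of Greedy is at most twice the optimum.*

### 3.3. FPTAS

Our reduction, like the original one, uses exponentially large weights. The next theorem, proved in Appendix C, shows that polynomially bounded integer weights cannot suffice unless P = NP.

**Theorem 3.** *MDT has an exact pseudo-polynomial time algorithm and a fully polynomial time approximation scheme (FPTAS).*

## 4. Related Work

**Hardness:** The closest work is that of Wu et al. (2016), who reduce from exact cover by 3-sets. They adapt the proof of Cicalese et al. (2011) for yes-or-no questions at edges, whose preprint already remarks that the technique extends to questions at nodes.

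We borrow two ideas from these proofs. First, widely separated weights nearly fix the order of the questions. Second, a gadget's light nodes can either be cut off early or be left for later.

In the reduction of Wu et al., that choice shifts the positions of later questions. Their proof controls the shifts with an interleaved order on sets and elements, recursively defined weights, exchange arguments, and a further induction to recover the cover. Our new ingredient is a symmetric gadget for which no position shifts. Optimality then reduces to comparing digits.

**Search Trees on Trees:** Berendsohn and Kozma (2022) gave a PTAS for this model, and Berendsohn (2024) gave an FPTAS. Berendsohn et al. (2023) and Sadeh et al. (2025) treat its exact complexity as open. However, the instances of Wu et al. have weight only on leaves, so hardness for unrestricted trees is implicit in their work. Szyfelbein (2026) derives hardness from the edge model, but uses questions of unequal cost.

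**Approximation:** Appendix B unrolls the inductive greedy analysis of Cicalese et al. (2010), Wu et al. (2016) and Berendsohn et al. (2023) into a direct count. Appendix C follows the plan of Cicalese et al. (2014) and Wu et al.: bound the height, run a dynamic program, and round the weights. Its dynamic program uses visible labels, a standard device for vertex rankings (Schäffer, 1989).

## 5. Future Work

Our gadget relies on one question splitting the heavy categories into three parts, which a yes-or-no question cannot do. It would be interesting to find an equally small symmetric gadget for the edge model.

## A. Hardness

### A.1. Preliminaries

Let $G$ have vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. For a vertex set $S$, let $E(S)$ be the set of edges with both ends in $S$. We use the folklore identity
$$\alpha(G)=\max_S\big(|S|-|E(S)|\big).\tag{1}$$
A maximum independent set attains $\alpha(G)$. Conversely, deleting from $S$ one end of each edge in $E(S)$ leaves an independent set of size at least $|S|-|E(S)|$.

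### A.2. Input Tree Construction

**Structure:** Take any rooted tree with $O(n)$ nodes and exactly $2n$ leaves, for instance a star. Call it the *trunk*. Name its leaves $p_1,q_1,\dots,p_n,q_n$ and call them *hubs*.

We obtain $\mathcal T$ by attaching *items*. An item is a new child of a hub, and it has a single child of its own, which is a leaf. Only the question at an item separates it from this leaf. Hence **an item is identified exactly when it is asked**.

The items form $n+m$ groups of four:

- For each vertex $i$, group $A_i$ has two items under $p_i$ and two under $q_i$.
- For each edge $e_k=\{i,j\}$, group $A_{n+k}$ has one item under each of $p_i,q_i,p_j,q_j$. We call these *edge items*.

**Weight:** First give each item $a$ a *bonus* $b(a)$. An edge item under a $p$-hub has bonus 1. Each of the two items of $A_i$ under $q_i$ has bonus
$$c_i=1+\sum_{k:\,i\in e_k}(3n+2k-3i)>0.\tag{2}$$
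All other bonuses are zero. Let $N=|\mathcal T|$ and $M=N\big(4+\sum_a b(a)\big)$. An item $a\in A_g$ has weight
$$w(a)=M^{\,n+m+1-g}+b(a),$$
and every other node has weight zero. Since $M$ is polynomial in $n+m$, the instance can be written down in polynomial time.

For a decision tree $\mathcal D$, put
$$L_g=\sum_{a\in A_g}\mathsf{dep}_{\mathcal D}(a),\qquad B=\sum_a b(a)\,\mathsf{dep}_{\mathcal D}(a).$$
Then
$$\mathsf{cost}(\mathcal D)=L_1M^{n+m}+L_2M^{n+m-1}+\dots+L_{n+m}M+B.\tag{3}$$
All depths are below $N$, so $L_1,\dots,L_{n+m},B$ are below $M$. They are therefore the digits of the cost in base $M$, and costs compare lexicographically by these digits.

### A.3. Potential Optimal Decision Trees

The *main path* of a decision tree is the branch on which every answer is "None of the above".

**Definition 4 (Canonical Tree).** We define $n+m$ rounds of questions.

- Round $i\le n$ asks one of the hubs $p_i,q_i$, called the *chosen* hub. It then asks the two items of $A_i$ under the other hub, in either order.
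- Round $n+k$ asks the two items of $A_{n+k}$ under unchosen hubs, in either order.

A decision tree *follows $g$ rounds* if its main path begins with rounds $1,\dots,g$, for some choice of hubs and orders. It is *canonical* if it follows all $n+m$ rounds.

On the main path, a question removes only the asked node and its descendants. So before round $i\le n$, both $p_i,q_i$ and all four items of $A_i$ are still candidates. Before round $n+k$, the two items of $A_{n+k}$ under unchosen hubs are still candidates. Hence every choice of hubs and orders can be carried out. Afterwards only nodes of weight zero remain, and the tree may be completed arbitrarily.

The chosen hub of vertex $i$ is question number $3i-2$. Each item under it then forms a part with just its leaf, so it must be asked next and has depth $3i-1$. In any tree that follows $g$ rounds, the depths in $A_g$ are thus as follows.

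| Group | Items under chosen hubs | Items under unchosen hubs |
|---|---|---|
| $A_i$ with $i\le n$ | $3i-1,\ \ 3i-1$ | $3i-1,\ \ 3i$ |
| $A_{n+k}$ with $e_k=\{i,j\}$ | $3i-1,\ \ 3j-1$ | $3n+2k-1,\ \ 3n+2k$ |

In such a tree, $L_g$ equals the row sum, which we call $\lambda_g$. **This value does not depend on any of the choices.**

### A.4. Key Lemma 1

**Lemma 1.** *Every optimal decision tree is canonical.*

We first verify the count from the introduction.

**Proposition 1.** *Fix a node of a decision tree and some items in its candidate set. Define their* total *as the sum of their depths, measured from this node.*

*(a) Two items have total at least 3. Equality requires that one is asked first and that, after "None of the above", the other is asked next.*

*(b) Three items have total at least 6.*

*(c) The four items of $A_i$, for $i\le n$, have total at least 9. Equality requires that the tree continues with round $i$.*

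*Proof.* (a) An item has depth 1 only if it is asked first. So the total is at least $1+2$, with equality only in the stated case.

(b) If none of the three is asked first, the total is at least $2+2+2$. Otherwise the first question contributes 3, and the other two items stay in one part, where they contribute at least 3 more by (a).

(c) The first question contributes 4. There are three cases.

- It is at one of the four items. The other three stay in one part, so the total is at least $4+6$ by (b).
- It is at $p_i$ or $q_i$. The two items under that hub each need one more question, and the other two stay in the "None of the above" part. By (a), the total is at least $4+2+3$, and equality requires round $i$.
- It is anywhere else. The two items under $p_i$ stay together, and so do the two under $q_i$. By (a), the total is at least $4+3+3$. ∎

*Proof of Lemma 1.* Let $\mathcal D$ be a tree that is not canonical. For some $g\ge1$, it follows $g-1$ rounds but not $g$ rounds. Its first $g-1$ digits are $\lambda_1,\dots,\lambda_{g-1}$. Apply Proposition 1 at the node of the main path reached after these rounds.

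If $g=i\le n$, part (c) gives
$$L_g>4(3i-3)+9=\lambda_g.$$
If $g=n+k$ with $e_k=\{i,j\}$, the two items under chosen hubs have depths $3i-1$ and $3j-1$. Part (a), applied to the other two, gives
$$L_g>(3i-1)+(3j-1)+2(3n+2k-2)+3=\lambda_g.$$
By (3), $\mathcal D$ costs more than any canonical tree. ∎

### A.5. Key Lemma 2

Let $K$ be the cost of a canonical tree that chooses $p_1,\dots,p_n$. By the table,
$$K=\sum_{g=1}^{n+m}\lambda_gM^{\,n+m+1-g}+\sum_{i=1}^n\Big(c_i(6i-1)+\deg_G(i)\,(3i-1)\Big).$$

**Lemma 2.** *Let $S$ be a vertex set. Among canonical trees that choose $q_i$ exactly for $i\in S$, the minimum cost is $K-|S|+|E(S)|$.*

*Proof.* Canonical trees differ only in the last digit $B$. For the moment, count both items asked in round $n+k$ at depth $3n+2k-1$. Choosing $q_i$ instead of $p_i$ then has two effects on $B$.

- The depths of the two items with bonus $c_i$ change from $3i-1,\,3i$ to $3i-1,\,3i-1$. This saves $c_i$.
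- For each edge $e_k$ at $i$, the depth of its item under $p_i$ changes from $3i-1$ to $3n+2k-1$. By (2), these changes add up to $c_i-1$.

So each vertex of $S$ saves exactly 1.

It remains to add 1 for each round $n+k$ whose second item lies under a $p$-hub. If both ends of $e_k$ are in $S$, then both items of the round lie under $p$-hubs, and this extra cost is unavoidable. Otherwise at least one lies under a $q$-hub, and asking it second avoids the extra cost. The smallest possible addition is therefore $|E(S)|$. ∎

**Example 1.** If $G$ is a single edge, then $c_1=6$ and $c_2=3$. For $S=\emptyset,\{1\},\{2\},\{1,2\}$, the smallest values of $B$ are $70,69,69,70$.

*Proof of Theorem 1.* A decision tree asks each node at most once, so it has at most $2N$ nodes. Its validity and cost can be checked in polynomial time, so MDT is in NP.

By Lemmas 1 and 2 and identity (1), the optimal cost of our instance is $K-\alpha(G)$. Thus $\alpha(G)\ge s$ if and only if some decision tree costs at most $K-s$. Dividing the weights and this threshold by the total weight completes the reduction.

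If the trunk is a star, $\mathcal T$ has height three. If the trunk is binary and $G$ has maximum degree three, every node has at most five children. ∎

*Proof of Corollary 1.* Delete the leaves of $\mathcal T$ to obtain a weighted tree $U$. In $\mathcal T$, each leaf stays with its item until that item is asked. So search trees on $U$ correspond to decision trees for $\mathcal T$. The only difference is that a search tree also asks a trunk node that is already the sole candidate. Trunk nodes have weight zero, so the costs agree. The two trunks above give $U$ diameter four and maximum degree at most six, respectively. ∎

## B. Greedy

### B.1. Proof of Theorem 2

**Lemma 3.** *When Greedy splits $C$, every part with at least two nodes has probability at most $\Pr(C)/2$.*

*Proof.* We first find some question with this property. Start anywhere in $C$. As long as removing the current node leaves a component of probability above $\Pr(C)/2$, step into that component. The walk never reverses, so it stops at some node $z$. If $z$ has a child in $C$, ask $z$. Otherwise ask its parent: every part except $\{z\}$ then lies in $C-z$, which is connected and so has probability at most $\Pr(C)/2$.

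Suppose that Greedy leaves a part $P$ with $|P|\ge2$ and $\Pr(P)>\Pr(C)/2$. Then the question just found has a part at least as heavy, which must be a singleton $\{x\}$. Both sets hold more than half of $\Pr(C)$, so $x\in P$. Hence $\Pr(P)=\Pr(x)$, contrary to the assumption on ties. ∎

*Proof of Theorem 2.* Let $\mathcal D$ be the greedy tree and $\mathcal D^*$ an optimal tree. We have $\mathsf{cost}(\mathcal D)=\sum_C\Pr(C)$, summed over the sets $C$ that Greedy splits.

Fix such a $C$. In $\mathcal D^*$, it stays within one candidate set until some node $y\in C$ is asked. Thus $\mathcal D^*$ asks $y$ for every target in $C$. Let $P$ be the part containing $y$ when Greedy splits $C$. *Mark* the pair $(v,y)$ for every $v\in C\setminus P$, and also for $v=y$ if $P=\{y\}$. By Lemma 3, these targets $v$ have total probability at least $\Pr(C)/2$.

Once $(v,y)$ is marked, no later set split by Greedy contains both $v$ and $y$. So no pair is marked twice, and each $v$ receives at most $\mathsf{dep}_{\mathcal D^*}(v)$ marks. Summing over $C$ gives $\mathsf{cost}(\mathcal D)/2\le\mathsf{cost}(\mathcal D^*)$. ∎

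## C. FPTAS

We first solve the problem exactly for positive integer weights $w$ with sum $W$.

**Lemma 4.** *Every optimal decision tree has height at most $h=3\lfloor\log_2W\rfloor+2$.*

*Proof.* Suppose that consecutive questions $u_1,u_2,u_3$ reduce the candidate set from $C$ to $C'$. Let $z\in C$ be the node common to the three paths between them. It is one of the $u_i$ or has degree at least three, so it is internal. Each part in $\Phi_C(z)$ contains at most one $u_i$.

Modify the strategy at $C$ by asking $z$ first. Then run the old strategy, skipping questions outside the returned part and stopping once the target is identified. Every target in $C$ pays at most one more question. Every target in $C'$ skips at least two of the $u_i$, and so pays at least one fewer overall. Optimality gives $w(C')\le w(C)-w(C')$.

Thus the weight at least halves every three questions. It never falls below 1, which gives the bound. ∎

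### C.1. Dynamic Programming

**Definition 5 (Ranking).** A ranking consists of a set $Q$ of internal nodes and labels $d:\mathcal T\to\{1,\dots,h\}$ such that:

(a) the path between two distinct nodes of $Q$ with equal labels contains a node of $Q$ with a smaller label;

(b) if $v\notin Q$, then every neighbor $u$ of $v$ satisfies $u\in Q$ and $d(u)\le d(v)$.

Its cost is $\sum_v w(v)d(v)$.

**Lemma 5.** *A minimum-cost ranking yields an optimal decision tree in polynomial time.*

*Proof.* Given an optimal decision tree, let $Q$ be the set of asked nodes and let $d=\mathsf{dep}$, which is at most $h$ by Lemma 4. Two nodes asked at the same depth were separated earlier by a question on the path between them, which gives (a). An unasked node can be separated from a neighbor only by asking that neighbor, which gives (b). So some ranking costs exactly the optimum.

Conversely, take any ranking. By (b), every candidate set with at least two nodes meets $Q$. Ask its node of $Q$ with the smallest label, which is unique by (a). The labels asked along a branch then increase strictly. Until the target $v$ is identified, the candidate set contains $v$ and a neighbor, and hence a node of $Q$ with label at most $d(v)$. So $v$ needs at most $d(v)$ questions. ∎

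We find a minimum-cost ranking bottom-up, attaching child subtrees one at a time. In a partial tree with root $v$, call $x\in Q$ *visible* if no node of $Q$ on the path from $x$ to $v$ has a smaller label. The *state* records $d(v)$, whether $v\in Q$, and the set $X$ of visible labels. For each state we keep a cheapest ranking. A single node has $X=\{d(v)\}$ if $v\in Q$, and $X=\emptyset$ otherwise.

Now attach a ranked child subtree with root $u$ and visible labels $Y$. The union is a ranking exactly when (b) holds in both directions on the edge $uv$ and $X\cap Y=\emptyset$. The costs add, and the new set of visible labels is
$$X\cup\{y\in Y:\ v\notin Q\ \text{ or }\ y\le d(v)\}.$$
There are $N-1$ attachments, and each tries at most $(2h2^h)^2$ pairs of states. Since $2^h\le4W^3$, the running time is polynomial in $N$ and $W$.

### C.2. From DP to FPTAS

*Proof of Theorem 3.* For a positive integer $R$, set $w(v)=\lfloor R\Pr(v)\rfloor+1$, so that $W\le R+N$. Compute an optimal tree $\mathcal D$ for $w$, and let $\mathcal D^*$ be optimal for $\Pr$. With $\mathsf{cost}$ measured under $\Pr$,
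$$R\,\mathsf{cost}(\mathcal D)\le\sum_v w(v)\,\mathsf{dep}_{\mathcal D}(v)\le\sum_v w(v)\,\mathsf{dep}_{\mathcal D^*}(v)<R\,\mathsf{cost}(\mathcal D^*)+N^2.$$
Since $\mathsf{cost}(\mathcal D^*)\ge1$, taking $R=\lceil N^2/\epsilon\rceil$ gives an FPTAS.

If the probabilities have common denominator $Z$, take $R=N^2Z$ instead. The error is then below $1/Z$, and all costs are multiples of $1/Z$. Hence $\mathcal D$ is optimal, and it is found in time polynomial in $N$ and $Z$. ∎
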